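# System optimal departure patterns with queues: a complexity dichotomy for heterogeneous commuters in single-destination networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic system optimal (DSO) problem with route and departure time choice, first-in-first-out point queues and heterogeneous commuters. The network has a single destination and no parallel links, and a minute of early arrival never costs more than a minute of queueing. First, suppose that every route has at most two bottlenecks and that the value of time is common. We prove that the complementarity conditions can then be removed exactly: the problem is a linear program in the flows and the queueing delays, even when the optimum contains queues. This gives an additive approximation scheme and a necessary and sufficient condition for a queue-free pattern to be optimal. Next, we prove that the problem is strongly NP-hard on a fixed corridor with three bottlenecks, and on a fixed corridor with two bottlenecks and two values of time. In both cases it is NP-hard even to distinguish instances in which queues save at least one unit of cost from instances in which they save almost nothing. The hard instances have many commuter groups, each with standard α–β–γ preferences. Together, the two theorems classify all networks of this kind.

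*Keywords:* departure time choice, bottleneck model, dynamic system optimal assignment, heterogeneous commuters, linear programming, NP-hardness

## 1. Introduction

At a single bottleneck (Vickrey, 1969), a queue is pure waste, because each commuter could leave later and arrive at the same time. The dynamic system optimal (DSO) problem is therefore a linear program (LP) without queues, even for heterogeneous commuters (Akamatsu et al., 2021). With several bottlenecks, it is a mathematical program with complementarity constraints (MPCC). Sakai et al. (2022) reduced this MPCC to the queue-free LP for homogeneous commuters in rooted trees that satisfy a capacity condition. They asked what happens with route choice and heterogeneous commuters.

Corridor studies with heterogeneous commuters take the queue-free LP as the system optimum (Osawa et al., 2018; Sakai et al., 2024, 2026). A small example in Section 4 shows that the two can differ: a queue allows an upstream bottleneck to keep working while the downstream bottleneck serves more urgent commuters. We therefore need to know how to find the true optimum, and how to tell whether eliminating queues loses anything.

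This paper answers these questions for single-destination networks without parallel links, assuming that early arrival is no more costly per minute than queueing. The answer depends on the *depth* of the network, that is, the largest number of bottlenecks on a route.

| Depth | Common value of time | Two or more values of time |
|---|---|---|
| 1 | queue-free LP (known) | queue-free LP (known) |
| 2 | **LP with queues** | **strongly NP-hard** |
| 3 or more | **strongly NP-hard** | **strongly NP-hard** |

Depth two covers the tandem corridor of Kuwahara (1990), the Y-shaped network of Arnott et al. (1993), and route choice among any number of such merges. The dual of the new LP tells us when a queue is efficient. In the hard cases, even approximating the saving from queues to within an additive constant is NP-hard. The hard instances use a growing number of groups with different preferred arrival times and penalty rates.

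The closest earlier results concern flows over time in which a planner may store flow at nodes. Storage is unnecessary for a single commodity (Fleischer and Skutella, 2007), also with schedule delay costs (Frascaria and Olver, 2019), but it can help several commodities (Groß and Skutella, 2014). Hall et al. (2007) proved that multi-commodity flows over time are NP-hard when the network and its transit times are part of the input. Our hardness result has a different source, since it holds on a fixed corridor with zero transit times, where the storage model is linear. Carey (1992) observed that the first-in-first-out (FIFO) principle makes dynamic assignment non-convex, and Long and Szeto (2019) handle FIFO by branch and bound. Graf et al. (2025) study tolls for optima with FIFO queues and fixed departure rates. To our knowledge, neither the exact LP nor hardness on a fixed corridor has been established in this literature.

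Sections 2 and 3 set up the model and the DSO problem. Section 4 proves the LP theorem, Section 5 proves the hardness theorem, and Section 6 concludes.

## 2. Model settings

Consider a finite directed graph without parallel links, with a single destination $0$. A *route* is a simple path ending at $0$, and every link is assumed to lie on some route. The *depth* is the largest number of links on a route. Link $e$ has a free-flow time $d_e\ge0$ and ends at a bottleneck of capacity $\mu_e>0$. We write $d_R=\sum_{e\in R}d_e$ for a route $R$.

The commuters form finitely many groups. Group $k$ has an origin, a mass $Q_k>0$, a value of time $\alpha_k>0$, and a continuous piecewise linear schedule delay cost $c_k(t)\ge0$. We assume that
$$c_k(t)+\alpha_k t\quad\text{is nondecreasing in }t. \tag{1}$$
A group has *α–β–γ preferences* if
$$c_k(t)=\max\{\beta_k(t_k^*-t),\ \gamma_k(t-t_k^*)\},\qquad 0<\beta_k<\alpha_k<\gamma_k .$$

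All commuters arrive during a period $\mathcal T=[T_0,T_1]$. This period is long enough that the demand can be served by time-constant route flows with spare capacity on every link.

## 3. Dynamic system optimal assignment problem

### 3.1. Physical conditions

We index flows by the destination arrival time, following Akamatsu et al. (2015). Let $q_{k,R}(t)\ge0$ be the rate at which group $k$ arrives at time $t\in\mathcal T$ by a route $R$ from its origin. Demand conservation requires
$$\sum_R\int_{\mathcal T}q_{k,R}(t)\,dt=Q_k\qquad\forall k. \tag{2}$$

For $s\in\mathbb R$, let $w_e(s)\ge0$ be the queueing delay of a commuter who leaves link $e$ at clock time $s$. The FIFO principle requires that
$$s-w_e(s)\quad\text{is nondecreasing in }s. \tag{3}$$

A commuter who arrives at time $t$ by route $R$ leaves link $e\in R$ at a time $\sigma_{e,R}(t)$. This time equals $t$ for the last link. If $i$ immediately precedes $e$, then
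$$\sigma_{i,R}(t)=\sigma_{e,R}(t)-w_e(\sigma_{e,R}(t))-d_e .$$
The *outflow* of link $e$ is the sum, over all $k$ and all $R\ni e$, of the images of the measures $q_{k,R}(t)\,dt$ under $\sigma_{e,R}$. The point queue condition is:
$$\text{the outflow of $e$ has density at most $\mu_e$, with equality a.e. on }\{w_e>0\}. \tag{4}$$
Thus vehicles are never held at a bottleneck that has spare capacity. A *traffic state* is a pair $(q,w)$ satisfying (2)–(4).

### 3.2. Formulation

The DSO problem minimizes the total cost over all traffic states:
$$\text{[DSO]}\qquad V=\inf f(q,w),\qquad f(q,w)=\sum_{k,R}\int_{\mathcal T}\Big(c_k(t)+\alpha_k\sum_{e\in R}\big(w_e(\sigma_{e,R}(t))+d_e\big)\Big)q_{k,R}(t)\,dt .$$
Let $V_0$ be the infimum over the queue-free states, those with $w=0$. We call
$$\Delta=V_0-V\ge0$$
the *value of queueing*.

Condition (3) allows a positive mass of commuters to join a queue at one instant, whereas Sakai et al. (2022) require bounded inflow rates. We will see that this affects neither the optimal value in Section 4 nor the hardness result in Section 5.

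## 4. The problem is a linear program at depth two with a common value of time

### 4.1. Linear programming theorem

In this section the depth is at most two and $\alpha_k=1$ for all $k$. Let $\mathcal E_0$ be the set of links entering the destination. Every other link is a *feeder*, and it is followed by a unique link $e\in\mathcal E_0$. Let $\mathcal B(e)$ be the set of feeders of $e$. For any link $e$, put $y_e(t)=\sum_k\sum_{R\ni e}q_{k,R}(t)$.

Consider the following LP:
$$\text{[Q-LP]}\qquad\min\ \hat f(q,w)=\sum_{k,R}\int_{\mathcal T}(c_k(t)+d_R)\,q_{k,R}(t)\,dt+\sum_{e\in\mathcal E_0}\mu_e\int_{\mathcal T}w_e(t)\,dt$$
subject to (2), $q\ge0$ and
$$y_e(t)\le\mu_e,\qquad y_i(t)\le\mu_i\big(1-\dot w_e(t)\big)\qquad\forall e\in\mathcal E_0,\ i\in\mathcal B(e),\ \text{a.e. }t\in\mathcal T. \tag{5}$$
Here each $w_e$ with $e\in\mathcal E_0$ is a nonnegative Lipschitz function that vanishes at $T_0$ and $T_1$. We set $w_e=0$ if $e$ has no feeder.

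**Theorem 4.1 (Linear programming theorem).** *Suppose that the depth is at most two and all values of time equal one. Then [Q-LP] has an optimal solution, and its optimal value is $V$. Every optimal solution, completed by zero delays on the feeders and outside $\mathcal T$, is a traffic state and a global optimum of [DSO].*

The LP charges the delay to the whole capacity $\mu_e$ instead of the actual flow $y_e$. This linearizes the objective, and it also makes complementarity hold automatically at the optimum.

**Corollary 1 (Computation).** *Under the assumptions of Theorem 4.1, for rational data, $V$, $V_0$ and $\Delta$ can be computed to within $\varepsilon$ in time polynomial in the input size, the magnitudes of the data and $1/\varepsilon$.*

**Corollary 2 (Optimality condition).** *Under the assumptions of Theorem 4.1, a feasible solution $(q,w)$ of [Q-LP] is optimal if and only if there are numbers $\rho_k$ and bounded prices $p_e(t)\ge0$ on all links such that, up to null sets:*

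1. *$c_k(t)+d_R+\sum_{e\in R}p_e(t)\ge\rho_k$, with equality where $q_{k,R}(t)>0$;*
2. *the price of a link is zero where its constraint in (5) is slack;*
3. *for each $e\in\mathcal E_0$, the upstream rent $P_e(t)=\sum_{i\in\mathcal B(e)}\mu_ip_i(t)$ is such that $\mu_et-P_e(t)$ is nondecreasing, and is constant on every interval where $w_e>0$.*

The first two conditions are the familiar ones. The third says that the upstream rent never rises faster than $\mu_e$, and that it rises at exactly this rate while there is a queue. It is the FIFO counterpart of the bound on the growth of node potentials in Frascaria and Olver (2019).

In particular, $\Delta=0$ if and only if the queue-free LP has bounded optimal prices for which no upstream rent $P_e$ ever rises faster than $\mu_e$.

**Example.** Take two tandem bottlenecks with downstream capacity $\mu_1=2$, upstream capacity $\mu_2=1$ and zero free-flow times. Everyone has $(\alpha,\beta,\gamma)=(1,\frac12,\frac52)$. Group 1 passes only bottleneck 1 and has $Q_1=6$ and $t_1^*=0$. Group 2 passes both and has $Q_2=12$ and $t_2^*=5$.

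An optimal queue-free pattern is $q_1=1$ on $[-5,1]$ and $q_2=1$ on $[-5,7]$. It is certified by the prices $p_1=(\frac52-c_1)^+$ and $p_2=(5-c_2)^+-p_1$. Both groups arrive during $[0,1]$, so condition 1 forces $\dot p_2=\dot c_1-\dot c_2=3$ there. Hence $\mu_2\dot p_2>\mu_1$, and condition 3 fails. Therefore $\Delta>0$, and every optimum has a queue.

### 4.2. Proof

We convert traffic states into solutions of the LP and back, without increasing the cost.

**Lemma 4.1.** *For every traffic state $(q,w)$, there is a feasible solution $(q,\tilde w)$ of [Q-LP] with $\hat f(q,\tilde w)\le f(q,w)$. The Lipschitz constant of $\tilde w$ is bounded in terms of the capacities alone.*

*Proof.* Fix $e\in\mathcal E_0$. Its outflow density is $y_e$, so $y_e\le\mu_e$. If $e$ has no feeder, put $\tilde w_e=0$. Otherwise, put
$$\tau(t)=t-w_e(t),\qquad\theta(t)=\max_{i\in\mathcal B(e)}y_i(t)/\mu_i .$$

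The users of feeder $i$ who arrive during $[t,t']$ leave $i$ within an interval of length $\tau(t')-\tau(t)$. Hence $\int_t^{t'}y_i\le\mu_i(\tau(t')-\tau(t))$. Differentiating gives $\dot\tau\ge\theta$ a.e. Since $\tau$ is monotone, $\tau(t')-\tau(t)\ge\int_t^{t'}\theta$. Using $w_e(t')\ge0$, we obtain
$$w_e(t)\ \ge\ \tilde w_e(t):=\max_{t\le t'\le T_1}\int_t^{t'}(\theta(s)-1)\,ds\ \ge\ 0 .$$

Since $y_i\le y_e\le\mu_e$, the function $\tilde w_e$ has the stated Lipschitz bound. The sum $\tilde w_e(t)+\int_{T_0}^t(\theta-1)$ is nonincreasing, which gives (5). Clearly $\tilde w_e(T_1)=0$.

If $w_e(T_0)>0$, then (3) gives $w_e>0$ on an interval before $T_0$. By (4), commuters would then arrive before $T_0$, which is impossible. Thus $w_e(T_0)=\tilde w_e(T_0)=0$.

Finally, (4) shows that the queueing cost at $e$ is $\int_{\mathcal T} w_ey_e=\mu_e\int_{\mathcal T}w_e\ge\mu_e\int_{\mathcal T}\tilde w_e$. The queueing costs at the feeders are nonnegative. ∎

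**Lemma 4.2.** *For every feasible solution $(q,w)$ of [Q-LP], there is a traffic state whose cost is at most*
$$\hat f(q,w)-\sum_{e\in\mathcal E_0}\int_{\mathcal T}w_e(t)\,(\mu_e-y_e(t))\,dt. \tag{6}$$

*Proof.* Fix $e\in\mathcal E_0$, and put $\tau(t)=t-w_e(t)$ and $Y(t)=\int_{T_0}^ty_e$. The function $\tau$ is nondecreasing by (5). We let the commuters labeled $t$ join the queue at time $\tau(t)$, and we serve them as early as FIFO allows. Their new arrival time is
$$\varphi(t)=\frac{Y(t)}{\mu_e}+\max_{T_0\le s\le t}\Big(\tau(s)-\frac{Y(s)}{\mu_e}\Big).$$
Since $\tau(s)\le s$ and $y_e\le\mu_e$, we have $\tau(t)\le\varphi(t)\le t$. The function $\varphi$ is Lipschitz and maps $\mathcal T$ onto itself. Moreover, $\mu_e\dot\varphi\ge y_e$ a.e., with equality a.e. on $\{\varphi>\tau\}$, where the maximum is locally constant.

Take the images under $\varphi$ as the new arrival flows of the routes through $e$. Put $\psi(s)=\min\varphi^{-1}(s)$, and define the new delay by $w_e^*(s)=s-\tau(\psi(s))$ on $\mathcal T$ and zero elsewhere. It is nonnegative and satisfies (3). Intervals on which $\varphi$ is constant carry no commuters, so almost every commuter labeled $t$ does join at $\tau(t)$.

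The image of $\dot\varphi\,dt$ under $\varphi$ is Lebesgue measure on $\mathcal T$. The relation between $\mu_e\dot\varphi$ and $y_e$ therefore gives (4) for $e$. Likewise, $y_i\le\mu_i\dot\tau$ gives (4) for each feeder $i$ with zero delay.

By (1), the new cost of a commuter labeled $t$ satisfies
$$c_k(\varphi(t))+\varphi(t)-\tau(t)+d_R\ \le\ c_k(t)+w_e(t)+d_R .$$
Summing over all commuters gives (6). ∎

*Proof of Theorem 4.1.* The two lemmas show that the optimal values agree. They also give a minimizing sequence of [Q-LP] in which $q$ and $\dot w$ are uniformly bounded. Along a subsequence, these converge weakly-* and $w$ converges uniformly. The limit is feasible and optimal.

At any optimal solution, the sum subtracted in (6) is zero, because no traffic state costs less than $V$. Thus $y_e=\mu_e$ a.e. where $w_e>0$. Together with (5), this shows that the solution is itself a traffic state with $f=\hat f=V$. ∎

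If bounded inflow rates are required, mix an optimal solution with a small share of the time-constant queue-free flows. Then $\dot\tau$ is bounded away from zero, and Lemma 4.2 gives states with bounded inflow rates whose costs tend to $V$.

*Proof of Corollary 1.* Divide $\mathcal T$ into cells of length $\delta$. Average $q$ over each cell and interpolate $w$ linearly between the grid points. This preserves feasibility.

Since $\dot w_e\le1$ and $w_e$ vanishes at both ends, its total variation is at most $2|\mathcal T|$. If $\bar c$ bounds the absolute slopes of the $c_k$, the objective therefore changes by at most
$$\delta\Big(\bar c\sum_kQ_k+2|\mathcal T|\sum_e\mu_e\Big).$$
It suffices to solve the finite LP over such grid solutions. The same argument with $w=0$ applies to $V_0$. ∎

*Proof of Corollary 2.* Call $(\rho,p)$ *dual feasible* if $p\ge0$ is bounded, the inequality in condition 1 holds, and each $\mu_et-P_e(t)$ is nondecreasing. Its value is $D=\sum_k\rho_kQ_k-\sum_e\mu_e\int p_e$. Let $s_e\ge0$ be the slack of link $e$ in (5). Integration by parts gives
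$$\hat f-D=\sum_{k,R}\int\Big(c_k+d_R+\sum_{e\in R}p_e-\rho_k\Big)q_{k,R}\,dt+\sum_e\int p_es_e\,dt+\sum_{e\in\mathcal E_0}\int w_e\,d(\mu_et-P_e).$$
All terms are nonnegative, and they all vanish exactly when conditions 1–3 hold. It remains to find a dual feasible pair with $D\ge V$.

Take optimal dual solutions of the finite LPs above. As costs are nonnegative, we may write (2) with "$\ge$", so that $\rho\ge0$. The prices are step functions, and they satisfy the inequality in condition 1 for the cell averages of $c_k$. The dual constraint of each grid value of $w_e$ says that $P_e$ rises by at most $\mu_e\delta$ from one cell to the next. The dual value is at least $V$.

For some fixed $\zeta>0$, the demands $(1+\zeta)Q_k$ can be served by constant flows. Weak duality for these demands bounds $\zeta\sum_k\rho_kQ_k$ independently of $\delta$. Hence $\rho_k\le\bar\rho$ for a constant $\bar\rho$.

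Truncate all prices at $\bar\rho$. Then, for each $e$ with feeders, raise one feeder price so that the rent becomes $\min\{P_e,\bar\rho\sum_{i\in\mathcal B(e)}\mu_i\}$, where $P_e$ is the original rent. This preserves the dual constraints, does not lower $D$, and bounds the prices uniformly. A weak-* subsequential limit as $\delta\to0$ is dual feasible and has $D\ge V$. ∎

## 5. A third bottleneck or a second value of time makes the problem NP-hard

### 5.1. Hardness theorem

In a corridor, link $i$ joins node $i$ to node $i-1$. We consider two cases, with fixed rational parameters and zero free-flow times.

- **Case I:** three links with $\mu_1>\mu_2>\mu_3$, and a common value of time.
- **Case II:** two links with $\mu_1>\mu_2$, and two distinct values of time.

Both corridors satisfy the capacity condition of Sakai et al. (2022).

**Theorem 5.1 (Hardness theorem).** *Fix the capacities and values of time in either case, and fix $\varepsilon\in(0,1)$. Given the period $\mathcal T$ and a list of groups with α–β–γ preferences, it is NP-hard to distinguish $\Delta\le\varepsilon$ from $\Delta\ge1$. It is also NP-hard to compute $V$ to within $1/4$. Both statements hold even if all numerators and denominators in the input are bounded by a polynomial in the number of groups.*

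**Corollary 3 (Classification).** *Assume $\mathrm P\ne\mathrm{NP}$. Fix a graph as in Section 2, and let the capacities, free-flow times, period and groups be the input.*

- *With a common value of time, an algorithm as in Corollary 1 exists if and only if the depth is at most two.*
- *With arbitrary values of time, it exists if and only if the depth is one.*

### 5.2. Proof

The proof has three steps. We first show that the queueing cost of a saturated corridor contains the signed area of a plane curve. We next show that α–β–γ preferences can impose the constraints of any transportation problem on the arrivals. We finally choose these constraints so that the area measures a cut in a graph.

Choose units so that $\mu_1=1$ and the lowest value of time is one. In both cases we use three *types* of commuters and two numbers $1>a>b>0$.

- In Case I, type $i$ starts at node $i$. We put $a=\mu_2$, $b=\mu_3$ and $\eta=0$.
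- In Case II, let the values of time be $1$ and $1+\eta$. Type 1 starts at node 1 and has value $1$. Types 2 and 3 have value $1+\eta$ and start at nodes 1 and 2, respectively. We put $b=\mu_2$ and $a=(1+b)/2$.

#### Step 1: The queueing cost

Let $q_i(t)$ be the arrival rate of type $i$. For $0\le t\le H$, define
$$u(t)=\int_t^H(q_2+q_3-a)\,ds,\qquad v(t)=\int_t^H(q_3-b)\,ds,$$
and put
$$W(q)=\begin{cases}\displaystyle\int_0^H\Big(q_1\frac ua+(q_2+q_3)\frac vb\Big)dt&\text{in Case I},\\[3mm]\displaystyle\int_0^H\big(q_1+(1+\eta)(q_2+q_3)\big)\frac vb\,dt&\text{in Case II}.\end{cases}$$

**Lemma 5.1.** *(a) The queueing cost of every traffic state is at least $W(q)$.*

*(b) Suppose that an arrival pattern satisfies the following conditions.*

- *On $[0,H]$, we have $\sum_iq_i=1$, $q_3\ge b/2$ and $0\le u\le v$, with $u(0)=v(0)=0$.*
- *Outside $[0,H]$, we have $\sum_iq_i\le1$ and $q_2+q_3\le b$.*

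*Then it is the arrival pattern of a traffic state with bounded inflow rates and queueing cost*
$$W(q)=\int_0^H(Au+Bv)\,dt-\kappa\int_0^Hv\dot u\,dt. \tag{7}$$
*Here $(A,B,\kappa)=\big(\frac{1-a}a,\frac ab,\frac1b\big)$ in Case I and $\big(0,\frac{1+\eta a}b,\frac\eta b\big)$ in Case II. In both cases, $\kappa>0$.*

*Proof.* Let $\sigma_i(t)$ be the exit time from link $i$ for arrival time $t$.

(a) In Case I, the commuters of types 2 and 3 who arrive during $[t,H]$ leave link 2 during $[\sigma_2(t),H]$. The capacity of link 2 gives $t-\sigma_2(t)\ge u(t)/a$. In the same way, $t-\sigma_3(t)\ge v(t)/b$. Type 1 waits $t-\sigma_2(t)$, and the other types wait at least $t-\sigma_3(t)$. In Case II, everyone waits at least $t-\sigma_2(t)\ge v(t)/b$.

(b) In Case I, put $\sigma_2=t-u/a$ and $\sigma_3=t-v/b$. These are bi-Lipschitz increasing maps of $[0,H]$ onto itself, and they satisfy
$$\sigma_3\le\sigma_2\le t,\qquad a\dot\sigma_2=q_2+q_3,\qquad b\dot\sigma_3=q_3 .$$
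Define $w_1(t)=t-\sigma_2(t)$ and $w_2(\sigma_2(t))=\sigma_2(t)-\sigma_3(t)$, and let all other delays be zero. Every link discharges at capacity throughout $[0,H]$, so this is a traffic state. Its queueing cost is $W(q)$. In Case II, use $w_1=v/b$ in the same way.

For (7), substitute $q_1=1-a+\dot u$ and $q_2+q_3=a-\dot u$, and use $\int_0^Hu\dot u\,dt=0$. ∎

#### Step 2: Imposing transportation constraints

A *slot system* consists of slots $I_j=[j-1,j]$ for $j=1,\dots,H$, and of *pools* $g=1,\dots,G$. Pool $g$ has a type, a mass $M_g$, a set $J_g$ of permitted slots, and charges $h_{gj}\ge0$ for $j\in J_g$. An *allocation* is a vector $x\ge0$, indexed by the permitted pairs, with
$$\sum_gx_{gj}=1\quad\forall j,\qquad\sum_jx_{gj}=M_g\quad\forall g. \tag{8}$$
Let $q^x$ be the pattern on $[0,H]$ in which pool $g$ arrives at the constant rate $x_{gj}$ during $I_j$.

**Lemma 5.2.** *Consider a rational slot system that has an allocation. Let $\delta\in(0,1)$, and let $Z$ be an integer at least as large as every charge. One can construct groups with α–β–γ preferences and a number $C_0$ with the following properties.*

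*(a) For every allocation $x$, there is an arrival pattern with schedule delay cost $C_0+h\cdot x$. Its rates by type equal those of $q^x$ on $[0,H]$, and satisfy $\sum_iq_i\le1$ and $q_2+q_3\le b$ elsewhere.*

*(b) Suppose that an arrival pattern on $\mathbb R$ has total rate at most one and schedule delay cost at most $C_0+Z$. Then there is an allocation $x$ such that this cost is at least $C_0+h\cdot x-\delta$, and the mass of each type in each slot is within $\delta$ of its value under $q^x$.*

*The running time, and all numerators and denominators in the group data, are polynomial in $G$, $H$, $Z$, $1/\delta$ and the numerators and denominators of the slot system.*

*Proof.* We create one group for each permitted pair $(g,j)$. Its members will arrive either in slot $j$ or in an early block of time reserved for pool $g$. Other groups leave a fixed amount of room in that block, which enforces the second equation in (8).

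*The price function.* Let $K\ge\max\{G,Z,1/b,2+\eta\}$ be an integer, to be fixed later. Put
$$S=8KGH(H+1),\qquad\Gamma=K(H+1),\qquad\theta=t/S+G+1 .$$
For $t\ge0$, let $p(t)$ be continuous, with slope $-K(H+1-j)$ on $I_j$ and value zero for $t\ge H$. Then $p(0)=KH(H+1)/2\le S/4$. Let $\Lambda_j$ be the affine function that equals $p$ on $I_j$.

Divide $t\le0$ into the blocks $D_0=\{\theta\le1\}$ and $D_g=\{g\le\theta\le g+1\}$ for $g=1,\dots,G$. We call the part of $D_g$ with $\theta\le g+\frac14$ its *floor*, and the rest its *wall*. For $g=0,\dots,G$, define three affine functions of $t$:

- $E_g=S(2g\theta-g^2)/(4G)$, whose slope is $g/(2G)\le\frac12$;
- $U_g$ has slope $\frac34$ and equals $E_g$ at $\theta=g+\frac14$;
- $F_g$ has slope $-\Gamma$, and at $\theta=g+1$ it equals $E_{g+1}$ if $g<G$ and $p(0)$ if $g=G$.

Put $p=E_g$ on floor $g$ and $p=\min\{U_g,F_g\}$ on wall $g$. On floor $g'$, we have $0\le E_{g'}\le GS/2$ and
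$$E_{g'}-E_g=\frac S{4G}\big((\theta-g)^2-(\theta-g')^2\big)\ge\frac S{8G}\ge K\qquad\forall g\ne g'. \tag{9}$$

At the left end of wall $g$, we have $F_g\ge3\Gamma S/4\ge U_g$. At its right end, we have $F_g\le U_g$. For $g<G$ this follows from (9), because $U_g$ is steeper than $E_{g+1}$. For $g=G$ it follows from $U_G(0)\ge9S/16$.

Thus $p$ is continuous. It is concave on each wall, so it is nonnegative. By (9) with $g=0$, it is at least $K$ from the start of $D_1$ until $H-1$.

Let $t_c$ be the peak of the last wall, and write $\ell(t,D)=\min\{1,\operatorname{dist}(t,D)\}$. We claim that
$$p-E_g\ge K\ell(t,D_g)\qquad\text{for }t\le t_c\text{ and }g\ge1, \tag{10}$$
$$p-F_g\ge K\ell(t,D_g)\qquad\text{to the right of }D_g, \tag{11}$$
$$p-\Lambda_j\ge K\ell(t,I_j)\qquad\text{for }t\ge t_c. \tag{12}$$

On the floors, (10) follows from (9). On wall $g'$, the difference $U_{g'}-E_g$ increases from a value that is at least $K$, or zero if $g=g'$. For $g'<G$, the difference $F_{g'}-E_g$ decreases at rate at least $\Gamma$ to a value that is at least $K$, or zero if $g=g'+1$. This proves (10).

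For (11), note that $p=F_g$ at the right end of $D_g$. The slope of $p$ is at least $-\Gamma+K$ on the next unit interval, and at least $-\Gamma$ everywhere.

For (12), note that $p$ is convex on $[t_c,\infty)$, and its slope increases by $K$ at each of $0,1,\dots,H$.

*The groups.* Each group $k$ is specified by a function $\pi_k$ that is the minimum of a rising and a falling line. We put $\rho_k=\max\pi_k$ and $c_k=\rho_k-\pi_k$.

| Group | Type | $\pi_k$ | Mass | Home |
|---|---|---|---|---|
| $(g,j)$, $j\in J_g$ | that of pool $g$ | $\min\{E_g,\Lambda_j-h_{gj}\}$ | $1$ | $D_g\cup I_j$ |
| floor $g$, $1\le g\le G$ | 1 | $\min\{E_g,F_g\}$ | $S/4-\lvert J_g\rvert+M_g$ | $D_g$ |
| wall $g$, $0\le g\le G$ | 1 | $\min\{U_g,F_g\}$ | $3S/4$ | $D_g$ |

These are α–β–γ preferences with $\beta_k\le\frac34$ and $\gamma_k\ge K$.

We have $U_g\le E_g$ before wall $g$, and $E_g\le U_g$ on it. Together with (10)–(12), this gives
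$$p(t)-\pi_k(t)\ \ge\ K\ell(t,\text{home of }k)+h_{gj}\mathbf 1_{I_j}(t)\qquad\forall t\in\mathbb R, \tag{13}$$
where the last term is present only for $k=(g,j)$.

Equality holds for the floor and wall groups on their own floor and wall, respectively. It holds for group $(g,j)$ on floor $g$, where $\Lambda_j-h_{gj}\ge3KS/4-Z\ge GS/2\ge E_g$. It also holds for that group on $I_j$, where $E_g\ge S/4\ge p$.

Put $C_0=\sum_k\rho_kQ_k-\int p\,dt$. With $q_k$ denoting the arrival rate of group $k$, the schedule delay cost of any arrival pattern is
$$C_0+\sum_k\int(p-\pi_k)\,q_k\,dt+\int p\Big(1-\sum_kq_k\Big)dt. \tag{14}$$

*Proof of (a).* Let group $(g,j)$ arrive at rate $x_{gj}$ in $I_j$, and spread its remaining mass uniformly over floor $g$. Spread each floor group and each wall group uniformly over its floor or wall. The total rate is one wherever $p>0$, so (14) equals $C_0+h\cdot x$. Before time zero, types 2 and 3 have total rate at most $4H/S\le b$.

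*Proof of (b).* Let $\tilde x_{gj}$ be the mass of group $(g,j)$ that arrives in $I_j$. By (13) and (14), the cost is at least $C_0+h\cdot\tilde x$.

Call a commuter *misplaced* if he or she arrives outside the home of the group. Consider the misplaced mass together with the unused capacity of link 1 between the start of $D_1$ and $H$. Within distance $K^{-1/2}$ of the $G+H+1$ endpoints of blocks and slots, they total at most $2(G+H+1)K^{-1/2}$. Elsewhere, each unit of either adds at least $K^{1/2}$ to (14). Their sum is therefore at most
$$\delta'=\big(Z+2(G+H+1)\big)K^{-1/2}.$$

Counting the arrivals in $I_j$ gives $|\sum_g\tilde x_{gj}-1|\le\delta'$. For $g\ge1$, the block $D_g$ has length $S$, and the groups at home in it have total mass $S+M_g$. Counting the arrivals in $D_g$ therefore gives $|\sum_j\tilde x_{gj}-M_g|\le\delta'$.

Take any allocation $x^0$, and view $\tilde x-x^0$ as a flow on the bipartite graph of pools and slots. Decompose it into paths and cycles that agree with its signs, with the paths running from nodes of excess to nodes of deficit. The paths have total value at most $(G+H)\delta'$.

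Let $x$ be $x^0$ plus the cycles. It satisfies (8) and lies coordinatewise between $x^0$ and $\tilde x$, so it is an allocation. Moreover, $\|x-\tilde x\|_\infty\le(G+H)\delta'$. A polynomially large $K$ now gives (b). ∎

We take $\mathcal T$ to contain the support of $p$ and to be long enough in the sense of Section 2. A polynomial length suffices, and lengthening it affects none of the bounds.

#### Step 3: Reduction from maximum cut

Take a graph with vertices $1,\dots,n$ and $m\ge1$ edges, and a positive integer $\chi\le m$. Let $\chi^*$ be the size of its largest cut. Deciding whether $\chi^*\ge\chi$ is NP-complete (Garey et al., 1976).

*Allocations as circulations.* Put $(\nu_1,\nu_2,\nu_3)=(1-a,\,a-b,\,b)$ and $\xi=\frac12\min_i\nu_i$. Consider a loopless directed graph whose nodes have types and whose arcs are numbered $1,\dots,H$. It defines a slot system as follows.

- Each node is a pool. Its mass is $\xi$ times its out-degree, and it is permitted in the slots of its incident arcs.
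- Each slot $j$ has three further pools, one of each type, permitted only in $j$. Their masses are $\nu_i$, reduced by $\xi$ for the type of the tail of arc $j$.

In an allocation, slot $j$ contains a mass $\xi z_j$ of the head of arc $j$ and a mass $\xi(1-z_j)$ of its tail, for some $z_j\in[0,1]$. Equation (8) then says exactly that $z$ is a circulation.

For the pattern $q^x$ we have $u(0)=v(0)=0$, since the total mass of type $i$ is $\nu_iH$. We also have $q_3\ge b/2$, $\dot u=q_1-\nu_1$ and $\dot v=\nu_3-q_3$. During slot $j$, the functions $u$ and $v$ therefore change as follows.

| Type of tail → type of head | Effect |
|---|---|
| 2 → 1 | $u$ rises by $\xi z_j$ |
| 1 → 2 | $u$ falls by $\xi z_j$ |
| 3 → 2 | $v$ rises by $\xi z_j$ |
| 2 → 3 | $v$ falls by $\xi z_j$ |
| 2 → 2 | none |

*The directed graph.* Let $r$ be a large integer. A *$u$-chain* is a directed path of $2r$ arcs with node types $2,1,2,\dots,1,2$. A *$v$-chain* is the same with types $2,3,2,\dots,3,2$. The $r$ arcs of a chain that raise $u$ or $v$ form its *rise*, and the other $r$ arcs form its *fall*.

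Join the following segments end to end into one directed ring:

- $2m$ *master* $v$-chains and $m$ *master* $u$-chains;
- for each vertex $s$, a $v$-chain in parallel with a single arc;
- for each ordered pair $(s,s')$ of adjacent vertices, a $u$-chain in parallel with a single arc.

In a circulation, every segment carries the same total $\lambda\in[0,1]$. The chain of vertex $s$ carries some $X_s\in[0,\lambda]$, and the chain of $(s,s')$ carries some $Y_{ss'}\in[0,\lambda]$. Every such choice is a circulation. The number of arcs is $H\le3r(5m+n)$.

Assign the arcs to the slots in the following order.

1. The rises of the master $v$-chains, and then the rises of the master $u$-chains.
2. For $s=1,\dots,n$ in turn: the rise of chain $s$, the rises of all chains $(s,s')$, the falls of all chains $(s',s)$, and the fall of chain $s$.
3. The falls of the master $u$-chains, and then the falls of the master $v$-chains.
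4. The single arcs.

During part 2, one chain of each edge contributes between $0$ and $r\xi\lambda$ to $u$, and the other contributes between $-r\xi\lambda$ and $0$. Hence $0\le u\le2mr\xi\lambda\le v$ there, and $0\le u\le v$ holds on all of $[0,H]$. Thus Lemma 5.1(b) applies to the pattern of Lemma 5.2(a) for every allocation.

The function $v$ is constant in every slot in which $u$ changes. Between the rise and the fall of chain $s$, it equals $r\xi(2m\lambda+X_s)$. The master $u$-chains rise and fall at the same value of $v$. Therefore
$$\int_0^Hv\dot u\,dt=(r\xi)^2\sum_{(s,s')}Y_{ss'}(X_s-X_{s'}). \tag{15}$$

This sum is at most $\lambda\sum_{\text{edges}}|X_s-X_{s'}|$. The latter is convex in $X$, so it is maximized at a corner of $[0,\lambda]^n$. It follows that
$$\sum_{(s,s')}Y_{ss'}(X_s-X_{s'})\le\lambda^2\chi^*, \tag{16}$$
and a maximum cut gives equality with $\lambda=1$.

*The charges.* Put $\Omega=\kappa(r\xi)^2$. The expression
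$$\Phi(z)=\Omega\big(\chi-\tfrac12\big)\lambda-\int_0^H(Au+Bv)\,dt$$
is a linear form $\sum_j\phi_jz_j$, where $\lambda$ is read from one fixed master arc. In slot $j$, charge $\phi_j^+/\xi$ to the head, $\phi_j^-/\xi$ to the tail, and nothing to the other pools. Then $h\cdot x=h_0+\Phi(z)$, where $h_0=\sum_j\phi_j^-$. By (7) and (15),
$$h\cdot x+W(q^x)=h_0+\Omega\Big[\big(\chi-\tfrac12\big)\lambda-\sum_{(s,s')}Y_{ss'}(X_s-X_{s'})\Big]. \tag{17}$$

Apply Lemma 5.2 with $Z$ the least integer that bounds $h_0$ and all charges, and with
$$\delta=\min\Big\{\frac1{2H},\ \Big(1+\sum_j|\phi_j|/\xi\Big)^{-1}\Big\}.$$
Put $C_1=C_0+h_0$. We now bound $V_0$ and $V$ for the resulting instance.

*The queue-free optimum.* The circulation $z=0$ gives a queue-free state of cost $C_1$. Conversely, take a queue-free state of cost at most $C_1$, and let $x$ be given by Lemma 5.2(b).

In a slot of the fall of a master $v$-chain, $q^x$ has a mass $b+\xi\lambda$ of type 3. The queue-free state has at most $b$ there. Hence $z_j\le\lambda\le\delta/\xi$ for all $j$. The cost of the state is at least $C_1+\Phi(z)-\delta\ge C_1-1$. Thus
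$$C_1-1\le V_0\le C_1. \tag{18}$$

*The case $\chi^*\ge\chi$.* Take $\lambda=1$ and a maximum cut. Lemma 5.2(a), Lemma 5.1(b) and (17) give
$$V\le C_1-\Omega/2. \tag{19}$$

*The case $\chi^*\le\chi-1$.* By (16), the bracket in (17) is nonnegative for every allocation. Take any traffic state of cost at most $C_1$, with arrival pattern $q$. Let $x$ be given by Lemma 5.2(b), and let $u^x,v^x$ correspond to $q^x$.

At integer times, $|u-u^x|\le2H\delta\le1$. Since $|\dot u-\dot u^x|\le1$, we have $|u-u^x|\le2$ throughout. Also, $|u^x|\le H$, and $u^x$ varies by at most one within a slot. Hence
$$\Big|\int_0^H(q_iu-q_i^xu^x)\,dt\Big|\le2H+\sum_j\Big|\int_{I_j}(q_i-q_i^x)\,u^x\,dt\Big|\le2H+H(\delta H+1)\le4H .$$
The same bound holds for $v$. Thus $W(q)\ge W(q^x)-CH$ with $C=12(1+\eta)/b$.

By Lemma 5.1(a) and Lemma 5.2(b), the state costs at least $C_0+h\cdot x-1+W(q^x)-CH$. By (17),
$$V\ge C_1-CH-1. \tag{20}$$

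*Completion of the proof of Theorem 5.1.* By (18)–(20),
$$\chi^*\ge\chi\ \Rightarrow\ \Delta\ge\Omega/2-1,\qquad\qquad\chi^*<\chi\ \Rightarrow\ \Delta\le CH+1 .$$
Here $\Omega$ is a positive constant times $r^2$, while $H\le3r(5m+n)$. Some $r=O((m+n)/\varepsilon)$ therefore gives $CH+1\le\frac\varepsilon4(\Omega/2-1)$.

Multiplying all times and masses by a common factor leaves the capacities and penalty rates unchanged, and multiplies all total costs by the square of that factor. Choose a power of two that brings $\Omega/2-1$ into $[1,4)$. The two cases become $\Delta\ge1$ and $\Delta\le\varepsilon$, and all input data are polynomially bounded.

The number $C_1$ is computable in polynomial time. With $\varepsilon=1/4$, the rescaled bounds (19) and (20) are at least $3/4$ apart, so computing $V$ to within $1/4$ also decides the cut problem. ∎

The states constructed above have bounded inflow rates, and the lower bounds hold for all states. The theorem is therefore also valid when bounded inflow rates are required.

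*Proof of Corollary 3.* At depth one, deleting all delays turns any traffic state into a queue-free state of no greater cost. The discretization in Corollary 1 then applies for arbitrary values of time. Corollary 1 itself covers depth two with a common value of time.

In the remaining cases, place the corridor of Case I or Case II on the last links of a longest route. Before rescaling, give every other link capacity one and a free-flow time of at least $K+\max_k\rho_k$.

A commuter of group $k$ who uses such a link pays at least $\rho_k+K$. In (14), we count that commuter as misplaced, with a contribution of at least $K$, and let $q$ describe the commuters who stay on the corridor. The proofs of Lemma 5.1(a) and Lemma 5.2(b) are then unchanged, so (18)–(20) still hold. ∎

## 6. Concluding remarks

We have classified the DSO problem with FIFO point queues and heterogeneous commuters on single-destination networks without parallel links, under condition (1). With at most two bottlenecks per route and a common value of time, the MPCC is an LP whether or not its optimum has queues. An efficient queue lasts only while the rent of the upstream capacity rises at a rate equal to the downstream capacity. A third bottleneck or a second value of time adds the area term in (7), and this term is enough to encode the maximum cut problem.

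The hardness theorem has two limitations. Its groups have many different penalty rates, and the lateness penalties grow polynomially with the instance. It therefore does not settle the case in which commuters differ only in their preferred arrival times. It also concerns the gap between $\Delta\le\varepsilon$ and $\Delta\ge1$, and leaves open the complexity of deciding whether $\Delta$ is exactly zero at depth three. Networks with parallel links or several destinations also remain to be classified.
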